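\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Fiber product homotopy for entire eigenvalue problems]{Fiber product homotopy method for entire multiparameter eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rodriguez, Du, You, and Lim showed that the fiber product homotopy finds all isolated eigenpairs of a $k$-parameter eigenvalue problem with probability one, for linear matrix pencils with square-free determinants. We prove a corresponding theorem for arbitrary entire Fredholm operator functions of index zero, each invertible at some point. There may be infinitely many eigenvalues, and no growth, definiteness, or square-freeness is assumed. The start system still consists of $k$ one-parameter problems. One linear equation is deformed at a time, along a Brownian path instead of a segment, in a sequence of stages converging to the target. With probability one, no solution path diverges or meets another before the target, and every isolated eigenvalue is reached, with the correct multiplicity. To reach all simple eigenvalues, $2k(k-1)$ stages suffice. We do not bound the cost of tracking the paths.
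\end{abstract}

\maketitle

\section{Introduction}

A multiparameter eigenvalue problem (MEP) consists of $k$ eigenvalue equations that share $k$ parameters. The classical examples come from separation of variables and are boundary value problems, such as
\begin{equation}\label{eq:SL}
-x_i''+q_ix_i=(\lambda_1r_{i1}+\dots+\lambda_kr_{ik})x_i,\qquad x_i(0)=x_i(1)=0,\qquad i=1,\dots,k.
\end{equation}
They typically have infinitely many eigenvalues \cite{AM,Volkmer}. The same is true of the matrix problems attached to delay equations, whose entries involve functions like $e^{-\lambda_1\lambda_2}$. The following definition accommodates both kinds.

\begin{definition}\label{def:mep}
Let $k\ge2$. For $i=1,\dots,k$, let $H_i$ be a holomorphic function on $\C^k$ whose values are bounded operators between two complex Banach spaces. Assume that every value of $H_i$ is Fredholm of index zero and that at least one value is invertible. The \emph{entire MEP} asks for $\lambda\in\C^k$ and nonzero vectors $x_i$ with
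\[
H_i(\lambda)x_i=0,\qquad i=1,\dots,k.
\]
We call $\lambda$ an \emph{eigenvalue} and $(\lambda,x_1,\dots,x_k)$ an \emph{eigenpair}.
\end{definition}

The invertibility assumption loses nothing: if some $H_i$ is nowhere invertible, then no eigenvalue is isolated. One-dimensional spaces are allowed, so square systems of entire equations are included.

Rodriguez, Du, You, and Lim \cite{RDYL} introduced the \emph{fiber product homotopy} for the case where the $H_i$ are linear matrix pencils. Each equation receives its own copy $\Lambda_i$ of the eigenvalue. At the start, each copy is confined to a random line, which leaves $k$ independent one-parameter problems. The linear constraints are then deformed into $\Lambda_1=\dots=\Lambda_k$. Let $d_i=\deg\det H_i$. Their main theorem \cite[Theorem~5.4]{RDYL} says that if there are $d_1\cdots d_k$ distinct start solutions, then with probability one the paths are smooth and lead to all isolated eigenpairs. For random lines, the hypothesis means that the determinants are square-free.

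We construct a fiber product homotopy with the same kind of start system that is correct for \emph{every} entire MEP (Theorem~\ref{thm:main}). The gains are as follows.
\begin{itemize}
\item \emph{Scope.} The spaces may be infinite-dimensional, the dependence on $\lambda$ may be transcendental of any growth, and the eigenvalues may be infinite in number. For instance, Mathieu's system, which is discretized in \cite{RDYL}, is covered as it stands.
\item \emph{Multiplicities.} The square-free hypothesis is removed. Each path has a positive integer weight, which is read off at the start. The weights of the paths that end at an isolated eigenvalue add up to its multiplicity.
\item \emph{Deformed equations.} At any moment only one linear equation moves, compared with $k(k-1)$ in \cite{RDYL}.
\end{itemize}
In exchange, the deformation parameter follows a Brownian path, and the homotopy has infinitely many stages, which shrink geometrically. A version with $2k(k-1)$ stages reaches all simple eigenvalues (Theorem~\ref{thm:finite}). For matrix polynomials the Brownian path may be replaced by a segment. We do not prove this for general entire problems.

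The earlier methods fall into three groups.
\begin{enumerate}[\upshape (i)]
\item Homotopy methods for matrix MEPs \cite{DYY,RDYL}, for rectangular MEPs \cite{PV}, and for structured polynomial systems \cite{HHR} are justified by a finite root count and the gamma trick \cite{SW}. Neither is available here. Even the analogue of B\'ezout's theorem for growth rates is false \cite{CS}.
\item For self-adjoint problems with a definiteness condition, oscillation theory labels all eigenvalues \cite{AM,Volkmer}. We assume no such structure.
\item For nonlinear MEPs there are locally convergent iterations \cite{Plestenjak}, and the contour method of Graf and Townsend \cite{GT} computes the eigenvalues inside a prescribed region by quadrature.
\end{enumerate}
To our knowledge, no homotopy was previously known to reach all isolated solutions of an arbitrary square system of entire equations.

Several ideas in the proof are borrowed. Changing one equation at a time is familiar from regeneration \cite{HSW}. Brownian motion has long been used in value distribution theory \cite{Davis,Carne}. Lemma~\ref{lem:pull} contains a Brownian form of Julia's theorem on implicit functions defined by an entire relation \cite{Julia}. Identity \eqref{eq:lindelof} is the case of equality in Lindel\"of's principle, studied by Heins \cite{Heins}, and we obtain it by an averaging argument modeled on Frostman's theorem on Blaschke products \cite{Frostman}. The main difficulty particular to our setting is that a product of lines is a very special linear space, to which Frostman's argument does not directly apply.

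Section~\ref{sec:hom} explains what can go wrong for transcendental problems, and Section~\ref{sec:var} sets up the geometry. Section~\ref{sec:bm} proves the required facts on lifting Brownian paths to analytic curves. The homotopy and the main theorem are in Section~\ref{sec:fph}, and the finite version is in Section~\ref{sec:cont}.

\section{Homotopy methods}\label{sec:hom}

A homotopy is a continuous family of systems indexed by $t\in[0,1]$, joining a start system to a target system. We use the notion of correctness in \cite[Definition~2.1]{RDYL}, except that paths may be infinite in number and need only be continuous in $t$. They will still be locally holomorphic functions of the coefficients being deformed.

\begin{definition}\label{def:correct}
The start system is \emph{chosen correctly} if
\begin{enumerate}[\upshape (i)]
\item its solutions are obtained from simpler problems, here one-parameter eigenvalue problems;
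\item the solutions for $0\le t<1$ form disjoint paths, each defined on all of $[0,1)$;
\item every isolated solution of the target system is the limit of one of these paths.
\end{enumerate}
\end{definition}

For polynomial systems one lets the parameter take complex values $\tau$. If the start system has the generic number of solutions, all nonsingular, then only finitely many values of $\tau$ are bad, and a random arc avoids them. Both parts of this reasoning break down for entire systems.

\begin{example}\label{eg:bad}
The equation $e^z=\tau$ has infinitely many solutions for $\tau\ne0$ and none for $\tau=0$. So solutions can enter from infinity at the start, and with infinitely many solutions this cannot in general be ruled out by counting.

Bad values can also fill an open set. There is a proper holomorphic map $g$ from the unit disc to $\C^2$ \cite{Alexander}. Its graph $\{(\tau,g(\tau))\}$ is a closed analytic curve in $\C^3$. A point of this curve goes to infinity whenever $\tau$ approaches the unit circle, whatever arc is used.
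\end{example}

We will show that, with probability one, neither phenomenon occurs before the end of our homotopy.

\section{Multiparameter eigenvarieties}\label{sec:var}

Fix $i$ and $\lambda^0\in\C^k$, and let $r=\dim\ker H_i(\lambda^0)$. Split off the kernel and a complement of the range of $H_i(\lambda^0)$. Block elimination then gives, near $\lambda^0$,
\begin{equation}\label{eq:schur}
H_i(\lambda)=U(\lambda)\begin{bmatrix}I&0\\0&S(\lambda)\end{bmatrix}V(\lambda),
\end{equation}
where $U,V$ are holomorphic and invertible and $S$ is a holomorphic $r\times r$ matrix with $S(\lambda^0)=0$. The function $\det S$ generates the Fitting ideal of the cokernel of $H_i$, so it is determined up to a nonvanishing factor. It does not vanish on any open set, since $\C^k$ is connected and $H_i$ is invertible somewhere. The second Cousin problem is solvable on $\C^k$, so there is an entire function $f_i\not\equiv0$ that equals each local $\det S$ up to a nonvanishing factor. For matrices we take $f_i=\det H_i$.

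\begin{definition}
Let $X_i=\{f_i=0\}\subset\C^k$, with its reduced structure. As in \cite{RDYL}, the \emph{multiparameter eigenvalue variety} is
\[
X=X_1\times\dots\times X_k\subset\C^{k^2}.
\]
Near a smooth point $\Lambda=(\Lambda_1,\dots,\Lambda_k)$ of $X$, each $f_i$ is the $m_i$th power of a local coordinate, for some $m_i\ge1$. The \emph{weight} of $\Lambda$ is $m_1\cdots m_k$. The \emph{multiplicity} of an isolated eigenvalue is its multiplicity as a zero of $(f_1,\dots,f_k)$. The eigenvalue is \emph{simple} if this is one.
\end{definition}

The weight is locally constant on the smooth part of $X$. If a $k$-dimensional affine space meets $X$ transversally at a smooth point, then the weight is the multiplicity of that point as a zero of $(f_1(\Lambda_1),\dots,f_k(\Lambda_k))$ on the affine space.

Eigenvectors need no separate treatment. Since $\det S$ vanishes to order at least $r$ at $\lambda^0$, all kernels are one-dimensional at a point of weight one. Whenever $r=1$, \eqref{eq:schur} shows that the kernel at nearby points of $X_i$ is spanned by the last column of $V(\lambda)^{-1}$. It also shows that the normalized equation $H_i(\lambda)x_i=0$ is locally equivalent to $f_i(\lambda)=0$, together with equations giving $x_i$ as a holomorphic function of $\lambda$. In particular, an isolated eigenpair has one-dimensional kernels and an isolated eigenvalue, and convergence to that eigenvalue forces projective convergence of the eigenvectors. We therefore work with $X$ alone.

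\begin{lemma}\label{lem:sard}
Let $Y\subset\C^M$ be the zero set of $c$ entire functions, of pure codimension $c$, and let $V$ be a linear subspace.
\begin{enumerate}[\upshape (a)]
\item If $\dim V=c$, then almost every translate of $V$ meets $Y$ only at smooth points, and transversally.
\item If $\dim V=c+1$, then almost every translate of $V$ is transversal to the smooth part of $Y$ and meets the singular part in a discrete set. Its intersection with $Y$ is empty or of pure dimension one.
\end{enumerate}
\end{lemma}

\begin{proof}
The singular part of $Y$ is a countable union of manifolds of codimension greater than $c$. Apply Sard's theorem to the projection along $V$, restricted to each of these and to the smooth part. For purity in (b), note that $c$ equations lower the dimension by at most $c$.
\end{proof}

The non-transversal translates form a $\sigma$-compact set, also when $V$ varies. So the conclusions hold almost everywhere jointly in $V$ and the translate.

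\section{Brownian motion on analytic curves}\label{sec:bm}

By a \emph{curve} we mean a closed analytic subset $C$ of some $\C^M$ of pure dimension one. Its normalization $\wt C$ is a Riemann surface with countably many components, none of them compact. The map $\wt C\to C$ is proper, and biholomorphic away from a discrete set \cite{Chirka}. We regard functions on $\C^M$ as functions on $\wt C$.

Let $p_s$, $0\le s<\zeta$, be Brownian motion on $\wt C$ for some conformal metric, with lifetime $\zeta\le\infty$. Write $\Prob_p$ and $\E_p$ when it starts at $p$. A different metric only changes the time scale. We use the following standard facts \cite{Davis,MP}. A nonconstant holomorphic map sends Brownian motion to a time-changed Brownian motion, possibly stopped. Brownian motion leaves each compact subset of a noncompact connected surface, and almost surely avoids a given countable set at all positive times. Planar Brownian motion is unbounded and recurrent. Two consequences will be used repeatedly.
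\begin{enumerate}[\upshape (B1)]
\item Almost surely, the path $p_s$ is unbounded in $\C^M$.
\item Let $h$ be meromorphic on $\wt C$ and finite at $p_0$. Almost surely, $h(p_s)$ does not tend to $\infty$ as $s\to\zeta$, and it has a limit if it is bounded. If $h(p_0)\ne0$, then almost surely $h(p_s)$ neither vanishes nor tends to $0$.
\end{enumerate}

\subsection{Paths do not escape}

Call a meromorphic function $\tau$ on $\wt C$ \emph{complete} if it is nonconstant on every component and, whenever $|\tau(p)|<R<\infty$, Brownian motion from $p$ almost surely reaches $\{|\tau|=R\}$ before its lifetime. The coordinate $\tau$ on the curve in Example~\ref{eg:bad} is not complete. The next lemma shows that the parameter of a random pencil of hyperplanes is.

\begin{lemma}\label{lem:complete}
Let $C\subset\C^k\times\C$ be a curve, with coordinates $(z,w)$. Let $\phi$ be affine, and suppose that $g=w-\phi(z)$ does not vanish identically on any component. Then for almost every affine function $\ell$, the functions $g$ and $\ell(z)$ have no common zero on $C$, and $\tau=g/\ell(z)$ is complete.
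\end{lemma}

\begin{proof}
Choose a countable dense set $\mathcal P\subset\wt C$ on which $g\ne0$. Almost every $\ell$ is nonzero on $\mathcal P$ and at the countably many zeros of $g$.

Start the motion at $p\in\mathcal P$. For a given path, the functions $\ell$ for which $\ell(z(p_s))/g(p_s)$ has a finite limit as $s\to\zeta$ form a linear subspace. Suppose that it contains all affine functions. Then $1/g$ and $z/g$ converge along the path. If $1/g\to0$, then $g\to\infty$, which has probability zero by (B2). Otherwise $g$ and $z$ converge, hence so does $w$, and this has probability zero by (B1). Thus the subspace is almost surely proper.

By Fubini's theorem, for almost every $\ell$ and all $p\in\mathcal P$, almost surely $1/\tau(p_s)$ has no finite limit. By (B2), a bounded $\tau(p_s)$ would have a nonzero limit. So $\tau(p_s)$ is almost surely unbounded, and in particular $\tau$ is nonconstant on each component. Finally, the probability of staying in $\{|\tau|<R\}$ for the whole lifetime is a harmonic function of the starting point. It vanishes on a dense subset of $\{|\tau|<R\}$, and hence everywhere on that set.
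\end{proof}

\subsection{Tame functions}

To exclude solutions that enter from infinity, we need an integrability condition.

\begin{definition}
A Borel function $\chi\colon\wt C\to[0,\infty]$ is \emph{tame} if every component has a point $p$ and relatively compact open sets $D_n\ni p$ such that each compact subset of the component lies in all but finitely many $D_n$, and
\[
\sup\nolimits_n\E_p\bigl[\chi(p_{T_n})^2\bigr]<\infty,
\]
where $T_n$ is the exit time from $D_n$.
\end{definition}

By Harnack's inequality, the same sets work for any other point of the component, after finitely many are dropped. Constants are tame, and so is any nonnegative Borel function bounded above by a constant plus a tame function. Below, $c\cdot y=\sum c_jy_j$ and $\log^+=\max(\log,0)$.

\begin{lemma}\label{lem:average}
Let $\psi$ be tame, and let $x\colon\wt C\to\C$ and $y\colon\wt C\to\C^m$ be holomorphic. Put
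\[
\chi_c=\log^+\frac{\|y\|}{|x-c\cdot y|},
\]
with $\chi_c=0$ where $y=0$. Then $\psi+\chi_c$ is tame for almost every $c\in\C^m$.
\end{lemma}

\begin{proof}
Let $c$ be a standard complex Gaussian vector. At a point where $y\neq0$, the variable $(x-c\cdot y)/\|y\|$ has density at most $1/\pi$. So at every point the mean of $\chi_c^2$ over $c$ is at most
\[
\frac1\pi\int_{|u|<1}\log^2|u|\,dA(u)=\frac12.
\]
On a given component, take $p$ and $D_n$ that work for $\psi$. By Tonelli's theorem and Fatou's lemma, $\liminf_n\E_p[\chi_c(p_{T_n})^2]$ has mean at most $1/2$, so it is finite for almost every $c$. For such $c$, a subsequence of the $D_n$ works for $\psi+\chi_c$. There are only countably many components.
\end{proof}

\begin{lemma}\label{lem:pull}
Let $\Gamma\subset\C^k$ and $C\subset\Gamma\times\C$ be curves. If a continuous function $\psi\colon\C^k\to[0,\infty)$ is tame on $\wt\Gamma$, then $\psi(z)$ is tame on $\wt C$.
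\end{lemma}

\begin{proof}
We may assume that $C$ is irreducible and that $z$ is nonconstant on it. Then $\{w:(z^*,w)\in C\}$ is discrete for every $z^*$.

We claim that $z(p_s)$ is almost surely unbounded. If it is bounded, then by (B2) it converges to some $z^*$. The cluster set of $w(p_s)$ in the Riemann sphere is connected, and its finite points lie in the discrete set above. So $w(p_s)$ has a limit, which is finite by (B2). This contradicts (B1).

The projection lifts to a nonconstant holomorphic map $\pi\colon\wt C\to\wt\Gamma$. Fix $p\in\wt C$, and let $K_n$ be sets that show the tameness of $\psi$ at $\pi(p)$. By the claim, $\pi(p_s)$ leaves $K_n$ at a time $S_n<\zeta$. By conformal invariance, $\pi(p_{S_n})$ has the exit distribution of Brownian motion on $\wt\Gamma$ from $K_n$. Hence $\E_p[\psi(z(p_{S_n}))^2]\le A$ for some $A$ independent of $n$. Choose $\rho_n>n+|w(p)|$ so large that
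\[
\Prob_p\Bigl(\max_{s\le S_n}|w(p_s)|\ge\rho_n\Bigr)\cdot\sup_{K_n}\psi^2\le1 .
\]
The sets $D_n=\pi^{-1}(K_n)\cap\{|w|<\rho_n\}$ are relatively compact, because $\wt C\to C$ is proper, and they eventually contain each compact set. Their exit times satisfy $\E_p[\psi(z(p_{T_n}))^2]\le A+1$.
\end{proof}

\subsection{Lifting a Brownian path}

\begin{lemma}\label{lem:lift}
Let $\tau$ be complete on $\wt C$, and let $B$ be a planar Brownian motion with $B(0)=0$.
\begin{enumerate}[\upshape (a)]
\item Almost surely, each simple zero $q$ of $\tau$ is the initial point of a unique continuous $\eta_q\colon[0,\infty)\to\wt C$ with $\tau(\eta_q(s))=B(s)$. Distinct lifts never coincide at the same time.
\item Suppose that all zeros of $\tau$ are simple and that $\log^+(1/|\tau|)$ is tame. Then almost surely, for every $s\ge0$, the points $\eta_q(s)$ make up the whole fiber $\tau^{-1}(B(s))$.
\end{enumerate}
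\end{lemma}

\begin{proof}
Fix an integer $R\ge1$ and put $U=\{|\tau|<R\}$. Let $\sigma$ be the exit time of $p_s$ from $U$, and $\sigma_B$ that of $B$ from the disc of radius $R$. It suffices to prove both statements for $s<\sigma_B$.

(a) Almost surely $B$ avoids the countably many critical values of $\tau$ at positive times. This gives uniqueness and disjointness. Start $p_s$ at $q$. By completeness $\sigma<\zeta$, so $\tau(p_s)$, $s\le\sigma$, is a time-changed planar Brownian motion run until it leaves the disc. Thus almost every such planar path has a lift from $q$, and this lift is Brownian motion on $U$ in the metric $|d\tau|^2$. There are countably many $q$.

(b) Let $G$ be the Green function of $U$, normalized to have a pole $\log(1/|\cdot|)$ and set to zero between different components. It exists because $\tau$ is bounded and nonconstant on each component. We first show that
\begin{equation}\label{eq:lindelof}
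\log\frac R{|\tau(p)|}=\sum_{\tau(q)=0}G(p,q),\qquad p\in U.
\end{equation}
Call the left side $h$. The minimum principle, applied on relatively compact subdomains to finitely many terms at a time, shows that the sum is at most $h$. The poles of the two sides cancel, so their difference $u$ is harmonic on $U$, with $0\le u\le h$. In particular, $u$ extends continuously by zero to the boundary of $U$ in $\wt C$.

Fix $p\in U$, and take sets $D_n$ showing the tameness of $\log^+(1/|\tau|)$ at $p$. The function $u$ is bounded on $U\cap D_n$. Optional stopping and the Cauchy--Schwarz inequality give
\[
u(p)=\E_p\bigl[u(p_{T_n});\,T_n<\sigma\bigr]
\le\E_p\Bigl[\Bigl(\log R+\log^+\frac1{|\tau(p_{T_n})|}\Bigr)^2\Bigr]^{1/2}\,\Prob_p(T_n<\sigma)^{1/2}.
\]
The first factor is bounded in $n$. The second tends to zero, since $\sigma<\zeta$ and so the path up to time $\sigma$ is compact. This proves \eqref{eq:lindelof}.

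Now cover the noncritical points of $U$ by countably many open sets $W\subset U$ on which $\tau$ is injective. Let $N_W(s)$ be the number of $q$ with $\eta_q(s)\in W$. By (a),
\begin{equation}\label{eq:count}
N_W(s)\le\mathbf 1\{B(s)\in\tau(W)\}.
\end{equation}
The expected occupation density of killed Brownian motion is $1/\pi$ times the Green function. With $dA$ denoting area in the coordinate $\tau$, the symmetry of $G$ and \eqref{eq:lindelof} yield
\begin{align*}
\E\int_0^{\sigma_B}N_W(s)\,ds&=\frac1\pi\sum_q\int_WG(q,p)\,dA(p)
=\frac1\pi\int_{\tau(W)}\log\frac R{|x|}\,dA(x)\\
&=\E\int_0^{\sigma_B}\mathbf 1\{B(s)\in\tau(W)\}\,ds<\infty .
\end{align*}
So, almost surely, \eqref{eq:count} is an equality for all $W$ and almost all $s<\sigma_B$. At these times the lifts fill the fiber.

Finally, let $0<s_0<\sigma_B$ be arbitrary and let $\tau(p)=B(s_0)$. The point $p$ is noncritical, so it lies on a lift of $B$ over an interval around $s_0$. This local lift meets some $\eta_q$ at one of the times just found. By uniqueness it agrees with $\eta_q$ on the whole interval.
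\end{proof}

\section{Fiber product homotopy method}\label{sec:fph}

Write $\Lambda_i=(\lambda_{i1},\dots,\lambda_{ik})$, and let $z=(\lambda_{11},\dots,\lambda_{kk})$ be the vector of diagonal entries. A family $\phi=(\phi_{ij})_{i\ne j}$ of affine functions on $\C^k$ defines the $k$-dimensional affine space
\[
\M(\phi)=\{\Lambda\in\C^{k^2}:\lambda_{ij}=\phi_{ij}(z)\text{ for all }i\ne j\},
\]
on which $z$ is a coordinate system. Changing the constant terms of $\phi$ gives all translates of $\M(\phi)$. Every system in our homotopy has the form
\[
H_i(\Lambda_i)x_i=0\quad(i=1,\dots,k),\qquad\Lambda\in\M(\phi),
\]
and by its \emph{solutions} we mean the points of $X\cap\M(\phi)$.

\subsection{Start system}

Let $a_{ij},b_{ij}$, $i\ne j$, be independent standard complex Gaussians, and set
\[
\phi^0_{ij}(z)=a_{ij}+b_{ij}z_i .
\]
Put $a_{ii}=0$ and $b_{ii}=1$, and let $a_i=(a_{ij})_j$ and $b_i=(b_{ij})_j$. Then $\M(\phi^0)$ is the product of the lines $\Lambda_i=a_i+z_ib_i$. The start system splits into the $k$ one-parameter eigenvalue problems
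\begin{equation}\label{eq:start}
H_i(a_i+z_ib_i)x_i=0,\qquad i=1,\dots,k.
\end{equation}
For linear pencils these are generalized eigenvalue problems, as in \cite{RDYL}. By Lemma~\ref{lem:sard}, almost surely each line meets $X_i$ transversally at smooth points. The weight of a start solution is then the product of the algebraic multiplicities of its $k$ eigenvalues $z_i$.

\subsection{Target system}

Set $\phi^\infty_{ij}(z)=z_j$. Then $\M(\phi^\infty)$ is the diagonal $\Lambda_1=\dots=\Lambda_k$, and the solutions are the points $(\lambda,\dots,\lambda)$ with $\lambda$ an eigenvalue. We approach the target through
\[
\phi^m=\phi^\infty+2^{-m}\xi^m,\qquad m=1,2,\dots,
\]
where the $\xi^m_{ij}$ are affine functions with independent standard complex Gaussian coefficients. By the Borel--Cantelli lemma, $\phi^m\to\phi^\infty$ almost surely.

\subsection{Fiber product homotopy}

Let $B$ be a planar Brownian motion with $B(0)=0$, independent of the choices above. Then
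\[
\beta(s)=B(s)/B(1),\qquad0\le s\le1,
\]
is a random path from $0$ to $1$ in $\C$.

\begin{definition}\label{def:hom}
Fix an order on the $k(k-1)$ pairs $(i,j)$ with $i\ne j$. The $m$th \emph{sweep} passes from $\phi^{m-1}$ to $\phi^m$ in $k(k-1)$ \emph{stages}, one for each pair. In the stage for $(i,j)$, the equation for $\lambda_{ij}$ is
\[
\lambda_{ij}=(1-\beta(s))\,\phi^{m-1}_{ij}(z)+\beta(s)\,\phi^m_{ij}(z),\qquad0\le s\le1,
\]
and all other equations are fixed. The \emph{Brownian fiber product homotopy} $\phi(t)$ runs through the $m$th sweep as $t$ goes from $1-2^{1-m}$ to $1-2^{-m}$, and $\phi(1)=\phi^\infty$.
\end{definition}

The same bounded path $\beta$ is used in all stages, so $\phi(t)$ is almost surely continuous on $[0,1]$.

\begin{theorem}\label{thm:main}
For every entire MEP, the Brownian fiber product homotopy has a start system chosen correctly with probability one. More precisely, the following hold almost surely.
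\begin{enumerate}[\upshape (i)]
\item The start solutions are the $k$-tuples of points $a_i+z_ib_i$, where $z_i$ is an eigenvalue of the $i$th problem in \eqref{eq:start}. They form a discrete set.
\item For every $t\in[0,1)$, the space $\M(\phi(t))$ meets $X$ only at smooth points, and transversally. The solutions form disjoint continuous paths defined on all of $[0,1)$, one from each start solution. The weight is constant along each path.
\item If $\lambda$ is an isolated eigenvalue of multiplicity $\mu$, then the weights of the paths that converge to $(\lambda,\dots,\lambda)$ as $t\to1$ add up to $\mu$.
\end{enumerate}
If the $f_i$ are polynomials of degrees $d_i$, then the weights of all paths add up to $d_1\cdots d_k$, and \textup{(i)--(iii)} also hold almost surely with $\beta(s)=s$.
\end{theorem}

We first treat a single stage. Let $\M_s$ be the affine space at time $s$ of the stage, and let $Z=\{(s,\Lambda):\Lambda\in X\cap\M_s\}$. Call the stage \emph{regular} if all these intersections are transversal at smooth points of $X$, and $Z$ is a disjoint union of graphs of continuous maps on $[0,1]$.

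\begin{proposition}\label{prop:stage}
Each stage is regular with probability one.
\end{proposition}

\begin{proof}
Let $(i,j)$ be the pair being deformed, and put $w=\lambda_{ij}$. Let $\phi^-$ and $\phi^+$ be the old and new functions for this pair, and let $\phi'$ be the list of the other functions.

\emph{Step 1: the random data.} With $\ell=(\phi^+-\phi^-)/B(1)$, the moving equation is
\begin{equation}\label{eq:pencil}
w-\phi^-(z)=B(s)\,\ell(z).
\end{equation}
Each function in $\phi'$, and also $\phi^-$, has a density on a vector space. This is the span of $1$ and $z_l$ for a start function of the $l$th copy, and the space of all affine functions otherwise. Given $\phi'$, $\phi^-$ and $B$, the function $\ell$ has a density on the space of all affine functions. Absolute continuity preserves null sets. We may therefore assume that $\phi'$, $\phi^-$, $\ell$ and $B$ are independent, and that the first three are standard Gaussian on these spaces.

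By the implicit function theorem, the stage fails to be regular exactly when $Z$ contains either a point that is singular or non-transversal, or an unbounded continuous curve. Each condition describes the projection of a Borel subset of a Polish space. So the failure set is Suslin, and thus measurable for the completed product measure \cite[Theorem~21.10]{Kechris}. By Fubini's theorem we may discard null sets one variable at a time.

The fixed equations define a $(k+1)$-dimensional affine space with coordinates $(z,w)$. Let $C$ be its intersection with $X$. By Lemma~\ref{lem:sard}, there is a Borel set of pairs $(\phi',\phi^-)$, of full measure, for which this space satisfies (b) of that lemma and $\M_0$ satisfies (a). Call these pairs \emph{admissible}. For such a pair, $C$ is a curve, or is empty and there is nothing to prove.

\emph{Step 2: a sufficient condition.} Fix an admissible pair, put $g=w-\phi^-(z)$, and suppose that
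\begin{equation}\label{eq:chi}
\chi=\log^+\frac{\|(1,z)\|}{|g|}\quad\text{is tame on }\wt C.
\end{equation}
We claim that the stage is regular for almost all $\ell$ and $B$.

By admissibility, the zeros of $g$ on $C$ are simple and lie at smooth points of $X$. By Lemma~\ref{lem:complete}, for almost every $\ell$ the function $\tau=g/\ell(z)$ is complete and $g$, $\ell(z)$ have no common zero. So the zeros of $\tau$ are simple, and \eqref{eq:pencil} says that $\tau=B(s)$. Moreover, $\log^+(1/|\tau|)$ is at most $\chi$ plus a constant, and hence is tame.

At positive times, $B$ almost surely avoids the critical values of $\tau$ and the values of $\tau$ over the singular points of $X$, since both sets are countable. At the remaining points, $C$ is a transversal intersection, $\wt C\to C$ is biholomorphic, and $d(g-B(s)\ell)=\ell\,d\tau\ne0$ along $C$. This gives transversality throughout the stage. Lemma~\ref{lem:lift} gives the decomposition of $Z$ into graphs.

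\emph{Step 3: sweeps after the first.} Here $\phi^-(z)=c\cdot(1,z)$, where $c$ ranges over $\C^{k+1}$, and $C$ does not depend on $c$. Lemma~\ref{lem:average}, with $\psi=0$, $x=w$ and $y=(1,z)$, gives \eqref{eq:chi} for almost every $c$.

\emph{Step 4: the first sweep.} Now $\phi^-(z)=a+bz_i$, and
\begin{equation}\label{eq:split}
\chi\le\psi(z)+\log^+\frac{\|(1,z_i)\|}{|w-a-bz_i|},\qquad\text{where }\ \psi(z)=\log\frac{\|(1,z)\|}{\|(1,z_i)\|}.
\end{equation}
Averaging over $(a,b)$ controls the last term but not $\psi$. For $\psi$ we use the randomness in the other copies.

Let $\theta$ be the list of functions in $\phi'$ that belong to the copies $l\ne i$. These express each such $\Lambda_l$ as an affine function of $z$. Put
\[
\Gamma(\theta)=\{z\in\C^k:f_l(\Lambda_l(z))=0\text{ for all }l\ne i\}.
\]
Then $C\subset\Gamma(\theta)\times\C$. Apply Lemma~\ref{lem:sard} to $\C\times\prod_{l\ne i}X_l$, where the first coordinate is $z_i$. It shows that $\Gamma(\theta)$ is a curve or empty for almost every $\theta$.

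Let $F(\theta)$ be the conditional probability, given $\theta$, that the pair $(\phi',\phi^-)$ is admissible and the stage is not regular. Suppose that $\Gamma(\theta)$ is a curve on whose normalization $\psi$ is tame. For every choice of the rest of $\phi'$ that makes $C$ a curve, $\psi$ is tame on $\wt C$ by Lemma~\ref{lem:pull}. Then \eqref{eq:split} and Lemma~\ref{lem:average} give \eqref{eq:chi} for almost every $(a,b)$. By Step~2, $F(\theta)=0$. The same is trivially true if $\Gamma(\theta)$ is empty.

Write $z'$ for $z$ with its $i$th entry removed. For $c\in\C^{k-1}$, let $A_c$ be the shear that replaces $z_i$ by $z_i-c\cdot z'$ and fixes $z'$. Let $\theta_c$ be obtained by composing every function in $\theta$ with $A_c^{-1}$. The start functions in $\theta$ do not involve $z_i$ and are unchanged. So $\theta\mapsto\theta_c$ is a linear automorphism of the space over which $\theta$ ranges, and $\Gamma(\theta_c)=A_c\Gamma(\theta)$. Furthermore,
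\[
\psi(A_cz)=\frac12\log\Bigl(1+\frac{\|z'\|^2}{1+|z_i-c\cdot z'|^2}\Bigr)\le\log2+\log^+\frac{\|z'\|}{|z_i-c\cdot z'|}.
\]
If $\Gamma(\theta)$ is a curve, Lemma~\ref{lem:average} on its normalization now shows that $\psi$ is tame on the normalization of $\Gamma(\theta_c)$ for almost every $c$. Thus $F(\theta_c)=0$ for almost every pair $(\theta,c)$. Fix a $c$ for which this holds for almost every $\theta$. Since $\theta\mapsto\theta_c$ preserves null sets, $F=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) was shown with \eqref{eq:start}. There are countably many stages, so by Proposition~\ref{prop:stage} they are almost surely all regular. Concatenating their paths gives (ii). The weight is constant because the paths stay in the smooth part of $X$.

For (iii), let $V$ be a closed ball centered at $\lambda$ that contains no other eigenvalue. In the coordinates $z$, the map $(f_1(\Lambda_1),\dots,f_k(\Lambda_k))$ on $\M(\phi(t))$ converges uniformly on $V$ to $(f_1(z),\dots,f_k(z))$ as $t\to1$. By Rouch\'e's theorem in several variables \cite[\S10]{Chirka}, there is a $t_0<1$ such that for $t\ge t_0$ it has no zero on $\partial V$ and exactly $\mu$ zeros in $V$, counted with multiplicity. By (ii), for $t<1$ these zeros lie on the paths and their multiplicities are the weights. No path crosses $\partial V$ after time $t_0$. The paths that are in $V$ can accumulate only at eigenvalues in $V$, so they converge to $\lambda$, and no other path does.

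Now let the $f_i$ be polynomials. Almost surely $f_i(a_i+z_ib_i)$ has degree $d_i$, which gives the total weight. Let $\Omega$ be the set of $\phi$ for which $\M(\phi)$ meets $X$ transversally in $\deg X$ smooth points. By B\'ezout's theorem there are then no other solutions. The set $\Omega$ is constructible, and open by the implicit function theorem, so it is Zariski open. The solutions form a finite covering of $\Omega$, and almost surely $\phi^0\in\Omega$.

If a stage begins in $\Omega$, then the complex line given by $\phi^-+u(\phi^+-\phi^-)$ leaves $\Omega$ for only finitely many $u$, all nonzero. Multiplying $\phi^+-\phi^-$ by a unimodular scalar rotates these values. Since $\phi^+$ has a density, almost surely none of them lies in $[0,1]$. By induction, (ii) holds with $\beta(s)=s$, and (iii) follows as before.
\end{proof}

\begin{example}
Let the coefficients in \eqref{eq:SL} be bounded measurable complex functions, and suppose that none of the $k$ boundary value problems has a nonzero solution for every $\lambda$. As maps from $W^{2,2}\cap W^{1,2}_0$ to $L^2$, the operators $H_i(\lambda)$ are compact perturbations of the invertible operator $x\mapsto-x''$. So Theorem~\ref{thm:main} applies, with no symmetry or definiteness condition. The start system consists of $k$ ordinary Sturm--Liouville problems with complex coefficients. The same argument works with Neumann conditions, and covers the angular and radial equations of Mathieu's system.
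\end{example}

\section{Continuation procedure}\label{sec:cont}

Call a solution on $\M(\phi)$ \emph{nonsingular} if the Jacobian of $(f_1(\Lambda_1),\dots,f_k(\Lambda_k))$ with respect to $z$ is invertible there. By Section~\ref{sec:var}, the normalized equations in $(\Lambda,x_1,\dots,x_k)$ are then nonsingular too, so Newton's method can be applied to them without forming the $f_i$. All paths of weight one in Theorem~\ref{thm:main} are nonsingular for $t<1$. Along a path with $m_i>1$, one obtains a nonsingular system by replacing $f_i$ locally with its derivative of order $m_i-1$ in a direction transversal to $X_i$.

The infinite sequence of sweeps serves to keep all intersections transversal until the end. It is not needed to reach simple eigenvalues.

\begin{theorem}\label{thm:finite}
In Definition~\ref{def:hom}, replace $\phi^2$ by $\phi^\infty$ and stop after two sweeps, that is, after $2k(k-1)$ stages. For every entire MEP, with probability one, each simple eigenvalue is joined to a start solution by a unique path of nonsingular solutions.
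\end{theorem}

\begin{proof}
The first sweep is covered by Proposition~\ref{prop:stage}. It remains to show that, in each stage of the second sweep, every nonsingular solution at $s=1$ can be continued back to $s=0$ through nonsingular solutions. Uniqueness then follows from the implicit function theorem. The possibility of such a continuation is an open condition on the data and the solution, so the failure set is again Suslin.

The process $B^*(s)=B(1)-B(1-s)$ is a Brownian motion on $[0,1]$. In the notation of Proposition~\ref{prop:stage}, we have $\phi^+=z_j$, and the moving equation at time $1-s$ is
\[
w-z_j=B^*(s)\,\ell(z),\qquad\ell=(\phi^--z_j)/B(1).
\]
Given $\phi'$ and $B$, the function $\ell$ has a density. So we may fix $\phi'$ and treat $\ell$ and $B^*$ as independent.

Intersect $X$ with the fixed equations, and let $C$ be the union of those irreducible components that contain a nonsingular solution with $w=z_j$. Then $C$ is a curve, and $g=w-z_j$ does not vanish identically on any of its components. Off a discrete subset of $C$, the Jacobian of $(f_1(\Lambda_1),\dots,f_k(\Lambda_k))$ with respect to $(z,w)$ has rank $k$.

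By Lemma~\ref{lem:complete}, $\tau=g/\ell(z)$ is complete for almost every $\ell$, and the nonsingular solutions with $w=z_j$ are simple zeros of $\tau$. Lemma~\ref{lem:lift}(a) lifts $B^*$ from each of them. At positive times $B^*$ avoids the critical values of $\tau$ and its values on the discrete subset. The lifts therefore consist of nonsingular solutions.
\end{proof}

Each of these paths can be followed along finitely many segments. Let $\beta_N$ be the piecewise linear interpolant of $\beta$ at $s=0,1/N,\dots,1$.

\begin{corollary}
With probability one, for each simple eigenvalue there is an $N_0$ such that, for all $N\ge N_0$, the homotopy of Theorem~\ref{thm:finite} with $\beta_N$ in place of $\beta$ joins the same start solution to that eigenvalue through nonsingular solutions.
\end{corollary}

\begin{proof}
The path of Theorem~\ref{thm:finite} is compact and nonsingular. So the implicit function theorem applies in neighborhoods of uniform size along it. Since $\beta_N\to\beta$ uniformly, for large $N$ it gives a nearby path of nonsingular solutions in each stage. The two homotopies agree at the ends of the stages, and by local uniqueness so do the two paths.
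\end{proof}

\section{Conclusions}

The correctness of the fiber product approach does not depend on a finite root count. When one linear equation at a time follows a Brownian path, the eigenvalues of $k$ one-parameter problems lead almost surely to all isolated eigenvalues of any entire MEP, with their multiplicities. Completeness of a random pencil takes the place of the gamma trick, and the Green function identity \eqref{eq:lindelof} takes the place of B\'ezout's theorem.

The results are qualitative. They do not say which start solution leads to a given eigenvalue or how large $N_0$ must be, and paths may diverge as $t\to1$. They also leave open whether random segments suffice for all entire problems. That would call for an analogue, for the curves arising here, of Gross's theorem that the inverse of a meromorphic function on $\C$ can be continued along almost every ray \cite{Gross}.

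\end{document}
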